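# Finite-Sample FDR Control under Unknown Stationary Exogenous Noise via Time-Shift Mirrors

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees of Group Gaussian Mirror and fixed-design knockoffs require Gaussian noise with known correlation. We show that stationarity can replace this assumption. If the noise is strictly stationary given the covariates, comparing the design with time-shifted copies of itself controls the false discovery rate (FDR) over lag blocks in finite samples. This holds for every design, with no moment or mixing condition.

On Gaussian designs we also find the sharp signal threshold. Suppose the lag length is fixed and the $p=o(n)$ features share a known autocorrelation. One procedure then finds almost all of any $k=o(p)$ blocks whose total Fisher information exceeds $(2+\epsilon)\log(p/k)$, for every stationary ergodic noise law with finite Fisher information. Below $(2-\epsilon)\log(p/k)$, for independent features, no procedure has asymptotic worst-case power above its FDR level, even if it knows the noise law.

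A second, computationally expensive procedure controls the FDR for any model class containing the truth, including neural networks. It attains the same threshold in sparse linear models with $k\log(p/k)=o(n)$, given independent Gaussian features, finite noise variance, and sparsity known up to a constant factor.

## 1 Introduction

FDR-controlled feature selection needs a source of randomness whose law is understood. The BH procedure [2] takes it from valid p-values. Fixed-design knockoffs [3, 4] and Gaussian Mirror [7] take it from spherical Gaussian noise, while model-X knockoffs [5, 6] take it from the covariate law. Data splitting [8, 9] relies on symmetric null statistics and has asymptotic guarantees. Marginal symmetry alone does not make a mirror threshold valid [10].

Han, Chen and Fu [1] seek FDR control for sequential models without specifying the covariate law. Their basic example is the lagged regression

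$$
y_t=\sum_{j=1}^p\sum_{\ell=0}^{m-1}x_{t-\ell,j}\,\beta_{j,\ell}+\varepsilon_t,\qquad t=1,\dots,n, \tag{1}
$$

with one hypothesis $H_{0,j}:\boldsymbol\beta_j=\mathbf 0$ for each block $\boldsymbol\beta_j\in\mathbb R^m$. They prove asymptotic FDR control when the noise is Gaussian with known correlation, the null statistics are weakly dependent, and discoveries are numerous.

In a time series, however, the noise law is usually harder to know than the covariate law, because the noise is unobserved. Estimating its correlation does not restore a uniform guarantee. Standard autocorrelation-robust tests can have size one even under Gaussian autoregressive errors [11]. We therefore ask whether finite-sample FDR control is possible under the following assumption alone, and what it costs in power.

**(S)** Conditionally on the covariates, $(\varepsilon_t)$ is strictly stationary.

We cut a window out of the response at a random position. By (S), the noise in that window carries no information about its position, so the design windows at the other positions can serve as mirrors. We call the resulting procedure the *Time-Shift Mirror*.

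The paper makes three contributions.

1. **Validity.** Under (S), the Time-Shift Mirror controls the FDR for every design and sample size (Theorem 1).
2. **A sharp threshold.** On low-dimensional Gaussian designs, one procedure attains a signal threshold set by the Fisher information of the noise process, for every stationary ergodic noise law (Theorem 2). For independent features and finite information, an oracle that knows the noise law cannot lower this threshold (Theorem 3).
3. **General models.** Under (S), a second procedure is valid for any correctly specified model class (Theorem 4). Under further conditions it attains the same threshold when $p\gg n$ (Theorem 5) and has power for neural networks (Proposition 3).

We know of no earlier finite-sample FDR guarantee for (1) under (S) alone. Appendix A lists the algorithms, and Appendix B contains the proofs.

**Notations:** The matrix $B\in\mathbb R^{p\times m}$ has rows $\boldsymbol\beta_j^\top$. The null and relevant sets are $\mathcal S_0$ and $\mathcal S_1$. For a selected set $\widehat{\mathcal S}$, we write $\mathrm{FDP}=|\widehat{\mathcal S}\cap\mathcal S_0|/(|\widehat{\mathcal S}|\vee1)$ and $\mathrm{FDR}=\mathbb E\,\mathrm{FDP}$. The target level is $q\in(0,1)$. The norm $\|\cdot\|$ is Euclidean or Frobenius. The shift of a sequence $\mathbf r$ is $\mathbf r^{(t)}=(r_{t+u})_{u\in\mathbb Z}$, with finite vectors extended by zeros.

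## 2 Background

### 2.1 Group Gaussian Mirror

Let $R_j$ be block $j$ residualized on the other blocks, and let $G_j=(R_j^\top R_j)^{1/2}$. Let $\widetilde Z_j$ be a random orthonormal frame orthogonal to the design. The mirror coefficients of [1] satisfy

$$
\widehat{\boldsymbol\beta}_j^++\widehat{\boldsymbol\beta}_j^-=G_j^{-1}(R_jG_j^{-1})^\top\mathbf y,\qquad
\widehat{\boldsymbol\beta}_j^+-\widehat{\boldsymbol\beta}_j^-=G_j^{-1}\widetilde Z_j^\top\mathbf y .
$$

Under the null, the method compares projections of the noise on two orthonormal frames. These projections have the same law for spherical noise. Under serial correlation they generally have different covariances.

### 2.2 Randomization Tests

Exchangeable errors allow finite-sample tests of one linear hypothesis in a fixed design [12, 13, 14]. An extension beyond exchangeability incurs a total-variation error [15]. Time-shift tests [16, 17] need only stationarity, but they test independence of two series and have no nuisance regressors.

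Our construction borrows the random position from Besag and Clifford [18]. The pairwise augmented regression and its tournament argument come from Guan [14] and the jackknife+ [19]. The selection rule combines the form of e-BH [20] with a permutation bound on false discoveries [21].

### 2.3 Fisher Information of a Stationary Process

The sharp power results use two more assumptions. Validity uses neither.

**(G)** The covariates are $\mathbf x_t=\Sigma^{1/2}\sum_u a_u\mathbf z_{t-u}$ with $\Sigma\succ0$. The $\mathbf z_t$ are i.i.d. $N(0,I_p)$ and independent of the noise. The filter $a\in\ell^1(\mathbb Z)$ satisfies $\sum_ua_u^2=1$ and $c_0:=\min|\widehat a|^2>0$.

**(E)** The noise is stationary and ergodic, and its law does not change with $n$.

Assumption (G) includes AR(1) features with arbitrary cross-correlation. Write $\gamma(u)=\sum_va_va_{v+u}$ and $\Omega=\Sigma^{-1}$. In all limits, $n\to\infty$ with $m$, $q$ and $a$ fixed.

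Let $\mathcal C$ be the class of functions on $\mathbb R^{\mathbb Z}$ that depend on finitely many coordinates and are bounded and $C^2$, with bounded first and second derivatives. For $\mathbf b\in\mathbb R^m$, put $c_u=\sum_\ell b_\ell a_{u-\ell}$. Following Huber's variational definition [22], set

$$
\mathcal I(\mathbf b)=\sup_{\phi\in\mathcal C}\ \mathbb E\Big[2\sum_uc_u\,\partial_u\phi(\varepsilon)-\phi(\varepsilon)^2\Big]\in[0,\infty]. \tag{2}
$$

This is the Fisher information of the whole noise process for translation along the impulse response $c$. The noise has *finite Fisher information* if $\sup_{\phi\in\mathcal C}\mathbb E[2\partial_0\phi-\phi^2]<\infty$. In that case $\mathcal I$ is a positive definite quadratic form (Appendices B.3 and B.6).

For i.i.d. noise with location information $I_0$, we have $\mathcal I(\mathbf b)=I_0\|c\|^2$. For Gaussian autoregressive noise, $\mathcal I$ is the generalized least squares information per observation.

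## 3 Method for Linear Models

### 3.1 Block-Level Time-Shift Statistics

Choose a number of windows $H\ge2$ and a spacing $\Delta\ge m$, with $N=n-(H-1)\Delta\ge1$. For $h\in\{0,\dots,H-1\}$, define the lagged design of window $h$ by

$$
(\mathcal X_hB)_t=\sum_{j,\ell}x_{h\Delta+t-\ell,j}\,\beta_{j,\ell},\qquad t=1,\dots,N .
$$

Draw $U$ uniformly from $\{0,\dots,H-1\}$, independently of the data, and keep

$$
\mathbf y^U=(y_{U\Delta+t})_{t=1}^N=\mathcal X_UB+\boldsymbol\xi,\qquad \boldsymbol\xi=(\varepsilon_{U\Delta+t})_{t=1}^N.
$$

**Proposition 1.** *Under (S), $U$ is independent of the pair formed by $\boldsymbol\xi$ and the covariates.*

For $h\ne h'$, let $W_j^{h,h'}(\mathbf y)\ge0$ score block $j$ of window $h$ in a fit on windows $h$ and $h'$. These functions may depend on all covariates, but not on $U$. Call them *admissible* if

$$
W_j^{h,h'}(\mathbf y+\mathcal X_h\Theta+\mathcal X_{h'}\Theta')=W_j^{h,h'}(\mathbf y)\quad\text{whenever row $j$ of $\Theta$ is zero.}
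$$

Any nonnegative function of the block's partial $F$ statistic is admissible. It is defined when the two designs jointly have full column rank and $N>2pm$, essentially the dimension requirement of fixed-design knockoffs.

Define the feature statistics and the mirror total by

$$
M_j=\min_{h\ne U}W_j^{U,h}(\mathbf y^U),\qquad \Lambda=\max_{h\ne U}\sum_{j=1}^pW_j^{h,U}(\mathbf y^U).
$$

For $\alpha\in(0,1)$, select $\widehat{\mathcal S}=\{j:M_j\ge\tau\}$, where $\min\emptyset=\infty$ and

$$
\tau=\min\Big\{t\in\{M_1,\dots,M_p\},\ t>0:\ \frac{\Lambda/t}{\#\{j:M_j\ge t\}}\le\alpha\Big\}. \tag{3}
$$

**Theorem 1.** *Assume (1) and (S). For every design, every $B$ and all admissible scores,*

$$
\mathbb P(\mathrm{FDP}>\alpha)\le 1/H .
$$

*In particular, $\alpha=q/2$ and $H=\lceil2/q\rceil$ give $\mathrm{FDR}\le q$.*

The theorem needs no condition on the dependence among the statistics or on the number of discoveries. The noise may have long memory, infinite mean, or periodic components with uniformly random phase.

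### 3.2 Low-Dimensional Time-Shift Mirror

Least squares scores ignore the shape and memory of the noise. To exploit both, fix a dictionary $\phi_1,\phi_2,\ldots\in\mathcal C$. Its first $m$ elements are $\tanh(r_0),\dots,\tanh(r_{m-1})$. The rest enumerate $\cos(2\pi\omega^\top\mathbf r)$ and $\sin(2\pi\omega^\top\mathbf r)$ over finitely supported rational $\omega$.

Fix $K\ge m$. For $\mathbf r\in\mathbb R^N$, let $\Phi(\mathbf r)\in\mathbb R^{N\times K}$ have entries $\phi_i(\mathbf r^{(t)})$. With $\Gamma=(\gamma(t-t'))_{t,t'\le N}$, define

$$
A(\mathbf r)_{i\ell}=\frac1N\sum_{t=1}^N\sum_u\gamma(u-\ell)\,\partial_u\phi_i(\mathbf r^{(t)}),\qquad
V(\mathbf r)=\frac{\Phi^\top\Gamma\Phi}{N}+\frac{I_K}{K},\qquad
J_K(\mathbf r)=A^\top V^{-1}A .
$$

Here $A$ is $K\times m$. The matrix $J_K$ measures the information that the dictionary extracts.

**Proposition 2.** *The matrix $J_K(\mathbf r)$ is nondecreasing in $K$. Under (G) and (E), for fixed $K$ and $N\to\infty$, $J_K(\boldsymbol\xi)$ converges in probability to a matrix $\mathcal I_K\succ0$. Moreover, $\mathbf b^\top\mathcal I_K\mathbf b\uparrow\mathcal I(\mathbf b)$ for every $\mathbf b$.*

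For a pair $(h,h')$, let $(\widetilde B,\widetilde B')$ minimize

$$
\sum_t\log\cosh\big((\mathbf y-\mathcal X_h\Theta-\mathcal X_{h'}\Theta')_t\big)
$$

over $(\Theta,\Theta')$, and let $\mathbf r$ be the residual. Let $X_h\in\mathbb R^{N\times p}$ have rows $\mathbf x_{h\Delta+t}^\top$. With $\Phi,A,V,J_K$ evaluated at $\mathbf r$, set

$$
\widehat B=\widetilde B+(X_h^\top X_h)^{-1}X_h^\top\Phi V^{-1}AJ_K^{-1},\qquad
T_j=\frac{\widehat{\boldsymbol\beta}_j^\top J_K\widehat{\boldsymbol\beta}_j}{[(X_h^\top X_h)^{-1}]_{jj}},\qquad
W_j^{h,h'}=\exp\Big(\frac{T_j}{2+1/K}\Big). \tag{4}
$$

If the pair design is rank deficient or $J_K$ is singular, set the scores to zero.

Adding $\mathcal X_h\Theta+\mathcal X_{h'}\Theta'$ to $\mathbf y$ leaves $\mathbf r$ unchanged and adds $\Theta$ to $\widehat B$. The scores are therefore admissible, even when the supplied $\gamma$ is wrong.

A set $\mathcal T$ of $k$ features is *above the threshold* if there is a fixed compact set $\mathcal B\subset\{\mathbf b:\mathcal I(\mathbf b)>2\}$ such that

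$$
\boldsymbol\beta_j=t_j\sqrt{\Omega_{jj}\log(p/k)/n}\;\mathbf b_j,\qquad t_j\ge1,\quad\mathbf b_j\in\mathcal B,\quad j\in\mathcal T .
$$

With finite Fisher information, this holds whenever, for a fixed $\epsilon>0$,

$$
n\,\mathcal I(\boldsymbol\beta_j)/\Omega_{jj}\ \ge\ (2+\epsilon)\log(p/k)\qquad\text{for all }j\in\mathcal T. \tag{5}
$$

**Theorem 2.** *Assume (G), (E), $p/n\to0$ and $k/p\to0$. Use the scores (4) with $\alpha=q/2$, $H=\lceil2/q\rceil$, $\Delta=\lceil\sqrt n\rceil$, and $K\to\infty$ slowly enough. If $\mathcal T$ is above the threshold, then*

$$
\mathbb E\,|\widehat{\mathcal S}\cap\mathcal T|/k\to1 .
$$

*The coefficients outside $\mathcal T$ are arbitrary. The permitted growth of $K$ depends only on $m,q,a$ and on vanishing upper bounds for $p/n$ and $k/p$. It does not depend on the noise law, $\Sigma$ or $B$.*

The update (4) is a one-step moment estimator in the spirit of Newey [25]. Adaptation is classical for an unknown spectrum [23], for i.i.d. errors [24, 25], and for ARMA errors [26]. Theorem 2 covers all ergodic laws, for which the ergodic theorem has no rate. The proof conditions on the noise and uses monotonicity of $J_K$, so it needs none.

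### 3.3 A Matching Lower Bound

**Theorem 3.** *Assume (G) with $\Sigma=I_p$, (E), finite Fisher information, and $k/p\to0$. Fix $\mathbf b\neq\mathbf 0$ with $\mathcal I(\mathbf b)<2$. Consider the models in which $k$ blocks equal $\sqrt{\log(p/k)/n}\,\mathbf b$ and the others vanish. Every selection rule with $\mathrm{FDR}\le q$ in these models satisfies*

$$
\limsup_{n\to\infty}\ \min_{|\mathcal S_1|=k}\ \mathbb E\,|\widehat{\mathcal S}\cap\mathcal S_1|/k\le q .
$$

*The rule may know the noise law, the covariate law, $\mathbf b$ and $k$.*

Selecting everything with probability $q$ already gives power $q$. Thus the constant 2 in (5) separates trivial power from full power. In the setting common to Theorems 2 and 3, validity under all stationary noise laws costs nothing to first order.

For example, take $m=1$, white covariates, and the unit-variance Gaussian AR(1) noise with coefficient $1/2$ simulated in [1]. Then $\mathcal I(b)=\frac53b^2$, while least squares extracts only $b^2$. For i.i.d. standard Cauchy noise, $\mathcal I(b)=\frac12b^2$. The same procedure attains both thresholds.

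## 4 Method for General Model Classes

### 4.1 A Rashomon Set with Finite-Sample Coverage

Now let

$$
y_t=f(\mathbf x_t,\dots,\mathbf x_{t-m+1})+\varepsilon_t,\qquad f\in\mathcal F, \tag{6}
$$

for a known class $\mathcal F$. Write $\mathcal S(g)$ for the features on which $g$ depends, so that $\mathcal S_1=\mathcal S(f)$.

The obstacle identified in [1, Appendix D] is that a well-fitting model may use null features. We address it by requiring agreement across a set of well-fitting models, called a Rashomon set.

Let $\mathbf r^g\in\mathbb R^N$ be the residual of $g$ on window $U$. Choose real-valued criteria $F_1(h,\mathbf r),\dots,F_I(h,\mathbf r)$ that measure how well window $h$ explains $\mathbf r$. They may depend on the covariates, but not on $U$. Define

$$
\mathcal R=\Big\{g\in\mathcal F:\ F_i(U,\mathbf r^g)\le\max_{h\ne U}F_i(h,\mathbf r^g)\ \text{ for all }i\le I\Big\}. \tag{7}
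$$

For $\alpha\in[0,1)$, let $\widehat{\mathcal S}$ be a largest set satisfying

$$
|\widehat{\mathcal S}\setminus\mathcal S(g)|\le\alpha|\widehat{\mathcal S}|\qquad\text{for all }g\in\mathcal R. \tag{8}
$$

**Theorem 4.** *Under (6) and (S), $\mathbb P(f\notin\mathcal R)\le I/H$ and $\mathrm{FDR}\le\alpha+I/H$, for every design and every class $\mathcal F$.*

Inverting a randomization test as in (7) follows the method of sign-perturbed sums [31]. Step (8) is the usual closure step [32, 33].

### 4.2 High-Dimensional Linear Models

Let $\mathcal F$ consist of the models (1) with at most $s$ nonzero blocks. For a matrix with $p$ rows, let $\|\cdot\|_*$ be the largest norm of a submatrix with at most $2s$ rows. Put

$$
\alpha=\frac q{2K},\qquad H=\Big\lceil\frac{4K}q\Big\rceil,\qquad \nu=\Big\lceil\frac{\alpha s}{2K}\Big\rceil,\qquad
Z_h(\mathbf r)=\frac{X_h^\top\Phi(\mathbf r)V(\mathbf r)^{-1/2}}{\sqrt N}.
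$$

Use two criteria. The first is $F_1(h,\mathbf r)=\|\mathcal X_h^\top\mathbf r\|_*$, where $\mathcal X_h^\top$ is the adjoint of $\mathcal X_h$. The second, $F_2(h,\mathbf r)$, is the $\nu$-th largest row norm of $Z_h(\mathbf r)$. Theorem 4 gives $\mathrm{FDR}\le q/K$.

**Theorem 5.** *Assume (G) with $\Sigma=I_p$, (E), and $\mathbb E\varepsilon_0^2<\infty$. Let $k=|\mathcal S_1|$, and suppose $k\le s=O(k)$, $s/p\to0$ and $s\log(p/s)=o(n)$. Take $\Delta=\lceil\sqrt n\rceil$, and let $K\to\infty$ slowly enough, at a rate that does not depend on the noise law or $B$. If $\mathcal S_1$ is above the threshold, then $\mathbb E|\widehat{\mathcal S}\cap\mathcal S_1|/k\to1$.*

Theorem 3 places no restriction on $p/n$. With finite Fisher information, this threshold is therefore sharp as well. Neither validity nor power assumes sure screening.

### 4.3 Neural Networks

Let $\mathcal F$ be a finite class with values in $[-1,1]$ and $\log|\mathcal F|\le D$. This includes any recurrent or attention architecture with bounded output whose weights are stored in $D$ bits.

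For $d\in\mathcal F-\mathcal F$, let $\widetilde{\mathbf d}_h$ be its vector of values on window $h$, centered at the sample mean. Use the single criterion

$$
F(h,\mathbf r)=\max_{d\in\mathcal F-\mathcal F}\frac{\langle\widetilde{\mathbf d}_h,\tanh\mathbf r\rangle}{(\|\widetilde{\mathbf d}_h\|^2+D)^{1/2}},
$$

with $\alpha=0$, $H=\lceil1/q\rceil$ and $\Delta=\lceil\sqrt n\rceil$. By Theorem 4, any false selection occurs with probability at most $q$.

**Proposition 3.** *Assume (6), (E) and $D\to\infty$. Let the covariates be stationary, $m_0$-dependent for a fixed $m_0$, and independent of the noise. Their law is otherwise arbitrary. With probability tending to one, $\widehat{\mathcal S}$ contains every $j$ with*

$$
\mathbb E\operatorname{Var}(f\mid\text{the lag blocks other than }j)>CD/n,
$$

*where $C$ depends only on $m,m_0,q$ and the noise law.*

## 5 Conclusion and Limitations

Stationary exogenous noise is enough for finite-sample FDR control in lagged models. For independent Gaussian features and ergodic noise with finite Fisher information, the oracle threshold is $n\,\mathcal I(\boldsymbol\beta_j)=2\log(p/k)$. In the regimes of Theorems 2 and 5, it can be reached without knowing the noise law.

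Assumption (S) does not cover lagged responses as regressors or general feedback from responses to covariates. The sharp power results need a Gaussian design with known autocorrelation. They are first-order statements for each fixed noise law and give no convergence rate. Both procedures are randomized. The first needs $H-1$ convex fits, but we have no efficient algorithm for the second, which also needs a correctly specified class. We do not claim that the rate in Proposition 3 is optimal, and we report no experiments.

# Appendix

## A Algorithms

**Algorithm 1: Time-Shift Mirror**

*Input:* data, $\alpha$, $H$, $\Delta$, and admissible scores such as (4).

1. Draw $U$ and extract $\mathbf y^U$.
2. For each $h\ne U$, fit $\mathbf y^U$ on windows $U$ and $h$. Compute $W_j^{U,h}$ and $W_j^{h,U}$.
3. Form $M_j$ and $\Lambda$, and compute $\tau$ by (3).
4. Return $\{j:M_j\ge\tau\}$.

**Algorithm 2: Time-Shift Selection for a Model Class**

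*Input:* data, $\mathcal F$, $\alpha$, $H$, $\Delta$, and criteria $F_1,\dots,F_I$.

1. Draw $U$ and extract $\mathbf y^U$.
2. Form $\mathcal R$ by (7).
3. Return a largest set satisfying (8).

## B Proof of Theorems and Propositions

### B.1 Proof of Proposition 1

Given the covariates and $U=h$, the vector $\boldsymbol\xi$ has the conditional law of $(\varepsilon_{h\Delta+t})_{t=1}^N$. By (S), this law does not depend on $h$. Since $U$ is also independent of the covariates, the claim follows. ∎

### B.2 Proof of Theorem 1

Put $\lambda(h,h')=\sum_{j\in\mathcal S_0}W_j^{h,h'}(\boldsymbol\xi)$. Call $h$ a winner if $\lambda(h,h')>\lambda(h',h)$ for all $h'\ne h$. There is at most one winner, and it is determined by $\boldsymbol\xi$ and the covariates. By Proposition 1, $U$ is a winner with probability at most $1/H$.

If $U$ is not a winner, some $h\neq U$ has $\lambda(U,h)\le\lambda(h,U)$. For null $j$, admissibility shows that $W_j^{U,h}$ and $W_j^{h,U}$ take the same values at $\mathbf y^U$ as at $\boldsymbol\xi$. Hence

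$$
\sum_{j\in\mathcal S_0}M_j\le\lambda(U,h)\le\lambda(h,U)\le\Lambda .
$$

If $\tau<\infty$, the number of false discoveries is therefore at most $\Lambda/\tau\le\alpha|\widehat{\mathcal S}|$. If $\tau=\infty$, there are none. Finally, $\mathrm{FDR}\le\alpha+\mathbb P(\mathrm{FDP}>\alpha)$. ∎

### B.3 Proof of Proposition 2

Monotonicity follows from

$$
\mathbf b^\top J_K\mathbf b=\max_{\mathbf v\in\mathbb R^K}\big\{2\mathbf v^\top A\mathbf b-N^{-1}\mathbf v^\top\Phi^\top\Gamma\Phi\mathbf v-\|\mathbf v\|^2/K\big\}.
$$

For fixed $K$, the ergodic theorem and $\gamma\in\ell^1$ show that $A(\boldsymbol\xi)$ and $V(\boldsymbol\xi)$ have deterministic limits $\bar A$ and $\bar V$. The first $m$ rows of $\bar A$ form $\mathbb E[\operatorname{sech}^2\varepsilon_0]\,\Gamma_m$, where $\Gamma_m=(\gamma(u-\ell))_{0\le u,\ell<m}\succeq c_0I$. Thus $\mathcal I_K=\bar A^\top\bar V^{-1}\bar A\succ0$.

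Let $Q(\phi)$ be the expectation in (2), and let $(\mathcal A\phi)(\varepsilon)=\sum_ua_u\phi(\varepsilon^{(u)})$. We have $\sum_ua_uc_{w+u}=\sum_\ell b_\ell\gamma(w-\ell)$. For $\phi=\sum_{i\le K}v_i\phi_i$, stationarity then gives

$$
2\mathbf v^\top\bar A\mathbf b-\mathbf v^\top\bar V\mathbf v=Q(\mathcal A\phi)-\|\mathbf v\|^2/K .
$$

So $\mathbf b^\top\mathcal I_K\mathbf b$ increases to the supremum of $Q(\mathcal A\phi)$ over the span of the dictionary.

Complete $\mathcal C$ under the seminorm $\|\phi\|_{L^2}+\sum_u\|\partial_u\phi\|_{L^1}$. On this space, $Q$ is continuous and shifts are isometries. By Wiener's lemma, $a$ has a convolution inverse in $\ell^1$, so $\mathcal A$ is bounded and invertible. It remains to show that the dictionary has dense span.

Given $\phi\in\mathcal C$ and an integer $R\ge1$, multiply $\phi$ by a smooth cutoff in the coordinates on which it depends. Choose the cutoff equal to one on the cube of radius $R$ and supported in the cube of radius $2R$. Extend the product with period $5R$.

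These functions have uniformly bounded $C^1$ norm, so they converge to $\phi$ by dominated convergence. Their Fejér means converge to them in $C^1$ and lie in the span of the dictionary. ∎

We record a consequence. Suppose $\mathcal T$ is above the threshold. By compactness, some fixed $K_0$ and $\eta>0$ satisfy $\mathbf b^\top\mathcal I_{K_0}\mathbf b\ge2+\eta$ on $\mathcal B$. Write $L=\log(p/k)$. Whenever $K\to\infty$ and $N/n\to1$, the inequality $J_K\succeq J_{K_0}$ gives, with probability tending to one,

$$
N\boldsymbol\beta_j^\top J_K(\boldsymbol\xi)\boldsymbol\beta_j\ge(2+2/K)\,\Omega_{jj}L\qquad\text{for all }j\in\mathcal T. \tag{9}
$$

### B.4 A Uniform Linearization

In this subsection, (G) holds with $\Sigma=I_p$ and $\boldsymbol\xi$ is deterministic. Let $1\le s\le p$ and $p\to\infty$, and suppose

$$
\rho^2:=s\log(3p/s)/N\to0.
$$

Call a vector or matrix *sparse* if it has at most $2s$ nonzero rows. For an integer offset $o$, let $X^{[o]}$ have rows $\mathbf x_{o+t}^\top$, $1\le t\le N$. Write $\phi[\mathbf r]=(\phi(\mathbf r^{(t)}))_{t=1}^N$, and let a bar denote the average over $t$. All probability bounds are uniform in $\boldsymbol\xi$ and the offsets.

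**Lemma 1.** *Fix $\phi\in\mathcal C$, $R>0$ and a bounded number of offsets.*

*(a) For deterministic $\mathbf w$, we have $\|X^{[o]\top}\mathbf w\|_*\le C\sqrt N\rho\|\mathbf w\|$ with probability tending to one.*

*(b) For deterministic bounded $(d_t)$, with probability tending to one, every sparse $\boldsymbol\delta$ satisfies*

$$
\big\|N^{-1}X^{[o]\top}\operatorname{diag}(d)X^{[o']}\boldsymbol\delta-\bar d\,\gamma(o'-o)\boldsymbol\delta\big\|_*\le C\rho\|\boldsymbol\delta\| .
$$

*(c) Uniformly over $\mathbf v=\sum_iX^{[o_i]}\boldsymbol\delta_i$ with $\boldsymbol\delta_i$ sparse and $\|\boldsymbol\delta_i\|\le R\rho$,*

$$
\Big\|N^{-1}X^{[o]\top}\big(\phi[\boldsymbol\xi+\mathbf v]-\phi[\boldsymbol\xi]\big)-\sum_{i,u}\gamma(o_i+u-o)\,\overline{\partial_u\phi[\boldsymbol\xi]}\,\boldsymbol\delta_i\Big\|_*=o_P(\rho).
$$

*Proof.* Take a $1/2$-net of the unit sphere on each sparse support. The union $\mathcal N$ has $\log|\mathcal N|\le CN\rho^2$, and the convex hull of $2\mathcal N$ contains all sparse unit vectors. Also $N\rho^2\to\infty$. For a unit vector $\mathbf u$, we have $X^{[o]}\mathbf u\sim N(0,\Gamma)$, with $\|\Gamma\|_{\rm op}\le\sum|\gamma|$. A Gaussian tail bound and a union bound give (a).

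The quantity $N^{-1}\mathbf u^\top X^{[o]\top}\operatorname{diag}(d)X^{[o']}\mathbf u'$ is a Gaussian quadratic form with mean $\bar d\gamma(o'-o)\mathbf u^\top\mathbf u'$. By the Hanson–Wright inequality [27], it deviates by more than $z\le1$ with probability at most $2e^{-cNz^2}$. A union bound over $\mathcal N^2$ and bilinearity give (b).

For (c), let $\mu(z)=\min(z^2,|z|)$. Taylor's theorem gives

$$
\phi[\boldsymbol\xi+\mathbf v]_t-\phi[\boldsymbol\xi]_t=\sum_u\partial_u\phi[\boldsymbol\xi]_t\,v_{t+u}+\mathrm{rem}_t,\qquad
\|\mathrm{rem}\|\le C\sum_i\|\mu(X^{[o_i]}\boldsymbol\delta_i)\| .
$$

Apply (b) with $d_t=\partial_u\phi[\boldsymbol\xi]_t\mathbf 1\{1\le t+u\le N\}$. This handles the linear term with error $O_P(\rho^2+\rho/N)$.

For the remainder, put $\eta=R\rho$. Whenever $|\lambda|\le\eta$,

$$
\mu(\lambda z)\le\eta\Big[\sqrt\eta\,|z|+2\big(|z|-\tfrac12\eta^{-1/2}\big)_+\Big].
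$$

The function $G(\mathbf z)=\|(|\mathbf z|-\frac12\eta^{-1/2})_+\|$ is convex and 1-Lipschitz, and $\mathbb E\,G(2X^{[o_i]}\mathbf u)=o(\sqrt N)$. Gaussian concentration bounds its maximum over $\mathbf u\in\mathcal N$ by $o(\sqrt N)+O_P(\sqrt N\rho)$. By convexity, this also bounds $G(X^{[o_i]}\mathbf u)$ for every sparse unit $\mathbf u$.

Part (b) gives $\|X^{[o]}\mathbf u\|\le2\sqrt N$ for all such $\mathbf u$ and each offset in use. Hence $\|\mathrm{rem}\|=o_P(\sqrt N\rho)$ and $N^{-1}\|X^{[o]\top}\mathrm{rem}\|_*=o_P(\rho)$. ∎

Now fix $K$ and $H$, and let $\mathbf v=\sum_{h'}\mathcal X_{h'}\Theta_{h'}$ with sparse $\Theta_{h'}$ of norm at most $R\rho$. Since $\Delta\to\infty$, the values of $\gamma$ linking different windows in (c) tend to zero. Therefore, uniformly and in the norm $\|\cdot\|_*$,

$$
N^{-1}X_h^\top\Phi(\boldsymbol\xi+\mathbf v)=N^{-1}X_h^\top\Phi(\boldsymbol\xi)+\Theta_hA(\boldsymbol\xi)^\top+o_P(\rho). \tag{10}
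$$

The $\phi_i$ and their first derivatives are bounded and Lipschitz, and $\|\mathbf v\|=O_P(\sqrt N\rho)$. So, again uniformly,

$$
A(\boldsymbol\xi+\mathbf v)=A(\boldsymbol\xi)+o_P(1),\qquad V(\boldsymbol\xi+\mathbf v)=V(\boldsymbol\xi)+o_P(1). \tag{11}
$$

### B.5 Proof of Theorem 2

First fix $K$ and condition on $(U,\boldsymbol\xi)$, which is independent of the design. Suppose that (9) holds and that at least half of the $|\xi_t|$ are at most $K$. Steps 1–4 are uniform over such $\boldsymbol\xi$ and over $\Sigma$ and $B$.

Steps 1 and 2 study (4) for one pair $(h,h')$, at $\mathbf y=\boldsymbol\xi$ and $\Sigma=I_p$. We use Lemma 1 with $s=p$, so $\rho\asymp\sqrt{p/N}$ and $\|\cdot\|_*=\|\cdot\|$.

**Step 1: the pilot.** The pair design has $2m$ distinct offsets $o_i$, and $(\gamma(o_i-o_{i'}))\succeq c_0I$. By Lemma 1(b), it has full rank with probability tending to one.

Let $\mathbf v=\sum_iX^{[o_i]}\boldsymbol\delta_i$ with $\sum_i\|\boldsymbol\delta_i\|^2=R^2\rho^2$. Lemma 1(a) and (c), applied to $\tanh(r_0)$, give uniformly

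$$
N^{-1}\langle\mathbf v,\tanh(\boldsymbol\xi+\mathbf v)\rangle\ge\big(\tfrac12c_0R^2\operatorname{sech}^2K-CR-o_P(1)\big)\rho^2 .
$$

For large fixed $R$, the right side is positive with probability tending to one. The convex pilot objective then increases radially on this sphere. Hence $\|\widetilde B\|$ and $\|\widetilde B'\|$ are at most $R\rho$.

**Step 2: the update.** The matrices $A(\boldsymbol\xi)$, $V(\boldsymbol\xi)$ and $V(\boldsymbol\xi)^{-1}$ are bounded. For large $N$, the first $m$ rows of $A(\boldsymbol\xi)$ are the rows of $\Gamma_m$ multiplied by factors of at least $\frac13\operatorname{sech}^2K$. So $J_K(\boldsymbol\xi)^{-1}$ is bounded too.

Insert (10) and (11) into (4), with $\Theta_h=-\widetilde B$ and $\Theta_{h'}=-\widetilde B'$. Use also $\|X_h^\top X_h/N-I\|_{\rm op}=o_P(1)$. The pilot cancels because $A^\top V^{-1}AJ_K^{-1}=I_m$. This leaves

$$
Z:=\sqrt N\,\widehat B\,J_K(\mathbf r)^{1/2}=N^{-1/2}X_h^\top\big(\Phi V^{-1}AJ_K^{-1/2}\big)(\boldsymbol\xi)+o_P(\sqrt p).
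$$

The leading matrix has i.i.d. centered Gaussian rows. Their covariance is at most $I_m$, since $\Phi^\top\Gamma\Phi/N\preceq V$. As $p\to\infty$, it follows that $\|Z\|_{\rm op}^2\le(1+o_P(1))p$.

**Step 3: individual rows.** We use rotation invariance, as in [9, 28]. Replacing $\mathbf x_t$ by $O\mathbf x_t$, for orthogonal $O$, preserves both the design law and $\mathbf r$. It replaces $Z$ by $OZ$. The event $\mathcal E=\{\|Z\|_{\rm op}^2\le(1+\eta)p\}$ is invariant.

Let $\mathbf u$ be a fixed unit vector, and let $\boldsymbol\omega$ be uniform on the unit sphere of $\mathbb R^p$. For $\lambda>0$ with $2\lambda(1+\eta)<1$,

$$
\mathbb E\big[e^{\lambda\|Z^\top\mathbf u\|^2};\mathcal E\big]\le\mathbb E\,e^{\lambda(1+\eta)p(\omega_1^2+\dots+\omega_m^2)}\le\big(1-2\lambda(1+\eta)\big)^{-m/2}. \tag{12}
$$

The second inequality is Jensen's, with $p$ replaced by an independent $\chi_p^2$ variable.

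For general $\Sigma$, the estimator is $\Sigma^{-1/2}$ times the estimator computed from the covariates $\Sigma^{-1/2}\mathbf x_t$. Let $\mathbf u_j$ be the normalized $j$-th column of $\Sigma^{-1/2}$. Then

$$
[(X_h^\top X_h)^{-1}]_{jj}=(1+o_P(1))\Omega_{jj}/N,\qquad T_j(\boldsymbol\xi)=(1+o_P(1))\|Z^\top\mathbf u_j\|^2,
$$

uniformly in $j$. In (12), take $\lambda=(1+\eta)/(2+1/K)$ with $\eta$ small. Markov's inequality gives

$$
\sum_jW_j^{h,h'}(\boldsymbol\xi)=O_P(p),\qquad T_j(\boldsymbol\xi)=O_P(1),
$$

where the second bound holds for each $j$ with constants independent of $j$.

**Step 4: selection.** Admissibility gives $W_j^{h,U}(\mathbf y^U)=W_j^{h,U}(\boldsymbol\xi)$ for all $j$. So $\Lambda=O_P(p)$.

For the pair $(U,h)$, we have $\widehat B(\mathbf y^U)=B+\widehat B(\boldsymbol\xi)$. By (9) and (11), each $j\in\mathcal T$ satisfies

$$
T_j(\mathbf y^U)^{1/2}\ge(1-o_P(1))\sqrt{(2+2/K)L}-O_P(1).
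$$

Since $L\to\infty$, there is $c_K>0$ such that all but $o_P(k)$ members of $\mathcal T$ have $M_j\ge t:=(p/k)^{1+c_K}$. Moreover $\Lambda/(tk)=o_P(1)$. Thus (3) selects every $j$ with $M_j\ge t$, with probability tending to one.

**Step 5: growing $K$.** Let $\zeta_n(K)$ be the supremum of the conditional expected fraction of $\mathcal T$ that is missed. The supremum runs over all configurations allowed at the start of this proof, with $p/n$ and $k/p$ below their given bounds. We have shown that $\zeta_n(K)\to0$ for each $K$, and $\zeta_n$ does not involve the noise law.

Choose $K_n^*\to\infty$ with $\max_{m\le K\le K_n^*}\zeta_n(K)\to0$. Take any $K\to\infty$ with $K\le K_n^*$. Then (9) holds with probability tending to one. The condition on half of the $|\xi_t|$ fails with probability at most $2\mathbb P(|\varepsilon_0|>K)\to0$. Averaging over $(U,\boldsymbol\xi)$ proves the theorem. ∎

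### B.6 Proof of Theorem 3

The proof combines an information-density converse [30] with Föllmer's drift representation [29]. Recall that $L=\log(p/k)\to\infty$.

**Step 1: the score process.** Finite Fisher information means that $\phi\mapsto\mathbb E\partial_0\phi$ is bounded in the $L^2$ norm. Since $\mathcal C$ is dense in $L^2$, this functional is represented by some $\psi\in L^2$. With $\psi_t=\psi(\varepsilon^{(t)})$, stationarity gives

$$
\mathbb E\,\partial_t\phi(\varepsilon)=\mathbb E\,\psi_t\phi(\varepsilon),\qquad\phi\in\mathcal C. \tag{13}
$$

Put $\kappa(u)=\sum_vc_vc_{v+u}$, which is summable. By (2) and (13),

$$
\mathcal I(\mathbf b)=\mathbb E\Big(\sum_uc_u\psi_u\Big)^2=\sum_u\kappa(u)\,\mathbb E\psi_0\psi_u .
$$

One relevant feature contributes a $N(0,\Xi)$ vector to the response, where $\Xi_{tt'}=(L/n)\kappa(t-t')$. Write $\boldsymbol\psi=(\psi_1,\dots,\psi_n)$. The $L^1$ ergodic theorem at each lag, summed by dominated convergence, yields

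$$
\mathbb E\,\big|\boldsymbol\psi^\top\Xi\boldsymbol\psi-L\,\mathcal I(\mathbf b)\big|=o(L). \tag{14}
$$

**Step 2: smoothing.** Let $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$. Integrating (13) along a segment gives

$$
|\mathbb E\phi(\boldsymbol\varepsilon+\mathbf w)-\mathbb E\phi(\boldsymbol\varepsilon)|\le\|\phi\|_\infty\,\mathbb E|\mathbf w^\top\boldsymbol\psi| .
$$

Hence adding independent $N(0,\sigma^2I)$ noise changes the data law by at most $1/n$ in total variation, for small enough $\sigma>0$. We make this change, which alters FDR and power by $o(1)$.

For $u\in[0,1]$, let $\pi_u$ be the smooth positive density of $\boldsymbol\varepsilon+\mathbf g_u$, where $\mathbf g_u\sim N(0,\sigma^2I+u\Xi)$ is independent of the noise process. Applying (13) to translates of the Gaussian density gives

$$
-\nabla\log\pi_u(\mathbf w)=\mathbb E[\boldsymbol\psi\mid\boldsymbol\varepsilon+\mathbf g_u=\mathbf w]. \tag{15}
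$$

**Step 3: the information density.** Let $\mathbf v\sim N(0,\Xi)$ and $Y-\mathbf v\sim\pi_0$ be independent. Put $\iota=\log\{\pi_0(Y-\mathbf v)/\pi_1(Y)\}$, and fix $\vartheta\in(\mathcal I(\mathbf b)/2,1)$. We claim that

$$
\mathbb P(\iota>\vartheta L)\to0. \tag{16}
$$

Under a reference law $\mathbb Q$, let $Y\sim\pi_1$, and let $(\mathbf w_u)$ be an independent standard Brownian motion in $\mathbb R^n$. Set $Y_u=Y-\Xi^{1/2}\mathbf w_u$. Then

$$
\mathcal M_u=\pi_{1-u}(Y_u)/\pi_1(Y)=\mathbb E_{\mathbb Q}[\mathcal M_1\mid Y,(\mathbf w_v)_{v\le u}]
$$

is a positive martingale with $\mathcal M_0=1$.

Under $\mathbb P=\mathcal M_1\mathbb Q$, the vector $Y_1$ has density $\pi_0$ and is independent of $\mathbf w$, which keeps its Wiener law. So $\log\mathcal M_1$ has the law of $\iota$, and $Y_u\sim\pi_{1-u}$.

Let $\boldsymbol\theta_u=-\Xi^{1/2}\nabla\log\pi_{1-u}(Y_u)$. Itô's formula and Girsanov's theorem give

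$$
\log\mathcal M_1=\int_0^1\boldsymbol\theta_u^\top d\widetilde{\mathbf w}_u+\frac12\int_0^1\|\boldsymbol\theta_u\|^2du ,
$$

where $\widetilde{\mathbf w}$ is a $\mathbb P$-Brownian motion in the filtration generated by $Y$ and $\mathbf w$. By (15), Jensen's inequality and (14),

$$
\sup_u\mathbb E\big(\|\boldsymbol\theta_u\|^2-L\,\mathcal I(\mathbf b)\big)_+\le\mathbb E\big(\boldsymbol\psi^\top\Xi\boldsymbol\psi-L\,\mathcal I(\mathbf b)\big)_+=o(L).
$$

The stochastic integral therefore has variance $O(L)$. The second term is at most $L\,\mathcal I(\mathbf b)/2+o_P(L)$. This proves (16).

**Step 4: selection.** Form $k$ disjoint groups $\mathcal G_i$ of $\lfloor p/k\rfloor$ features each. Independently choose one relevant feature $j_i$ uniformly from each group.

Fix $i$, and let $Y$ be the response minus the contributions of the other groups. Consider the reference law under which $Y\sim\pi_1$ is independent of the covariates and all the indices. The true law has density $e^\iota$ with respect to it. Under the reference law, the data are independent of $j_i$. For fixed $G>1$, (16) therefore gives

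$$
\mathbb P\big(j_i\in\widehat{\mathcal S},\ |\widehat{\mathcal S}\cap\mathcal G_i|\le G^2\big)\le\mathbb P(\iota>\vartheta L)+\frac{e^{\vartheta L}G^2}{\lfloor p/k\rfloor}=o(1),
$$

uniformly in $i$.

If $|\widehat{\mathcal S}|\le Gk$, at most $k/G$ groups contain more than $G^2$ selections. If $|\widehat{\mathcal S}|>Gk$, then $\mathrm{FDP}\ge1-1/G$. The power averaged over supports is thus at most

$$
\frac{q}{1-1/G}+\frac1G+o(1).
$$

Let $n\to\infty$ and then $G\to\infty$. ∎

### B.7 Proof of Theorem 4

We have $\mathbf r^f=\boldsymbol\xi$. For each $i$, at most one $h$ is a strict maximizer of $F_i(h,\boldsymbol\xi)$. By Proposition 1, it equals $U$ with probability at most $1/H$. A union bound gives the coverage statement. When $f\in\mathcal R$, taking $g=f$ in (8) gives $\mathrm{FDP}\le\alpha$. ∎

### B.8 Proof of Theorem 5

Fix $K$ and condition on $(U,\boldsymbol\xi)$. Suppose $\|\boldsymbol\xi\|^2\le KN$, $s\le Kk$, and (9) holds for $\mathcal T=\mathcal S_1$. Then $N\rho^2\sim sL$. We show that $\mathcal S_1$ satisfies (8) with probability tending to one, uniformly over these configurations.

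For a candidate $g$ with coefficients $B^g$, the matrix $\Theta=B-B^g$ is sparse, and $\mathbf r^g=\boldsymbol\xi+\mathcal X_U\Theta$. By Lemma 1(a) and (b), with probability tending to one, all candidates satisfy

$$
F_1(U,\mathbf r^g)/N\ge(c_0-o(1))\|\Theta\|-C\rho,\qquad
\max_{h\ne U}F_1(h,\mathbf r^g)/N\le o(1)\|\Theta\|+C\rho .
$$

So every $g\in\mathcal R$ has $\|\Theta\|\le R\rho$ for a constant $R$. By (10) and (11), uniformly over $\mathcal R$,

$$
Z_h(\mathbf r^g)=Z_h(\boldsymbol\xi)+\mathbf 1\{h=U\}\sqrt N\,\Theta A(\boldsymbol\xi)^\top V(\boldsymbol\xi)^{-1/2}+E_h^g,\qquad\|E_h^g\|_*=o_P(\sqrt{sL}).
$$

Choose $\eta>0$ with $\sqrt{2+1/K}+3\eta<\sqrt{2+2/K}$. The rows of $Z_h(\boldsymbol\xi)$ are centered Gaussian with covariance at most $I_K$. Each of the following counts is therefore $o_P(k)$.

- The rows of $E_h^g$ with norm above $\eta\sqrt L$, uniformly in $g$. This follows from the bound on $\|E_h^g\|_*$.
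- The rows of $Z_h(\boldsymbol\xi)$ with norm above $\sqrt{(2+1/K)L}$. Their expected number is at most $p\,\mathbb P(\chi_K^2>(2+1/K)L)=o(k)$.
- The rows of $Z_U(\boldsymbol\xi)$ indexed by $\mathcal S_1$ with norm above $\eta\sqrt L$.

Since $\nu\ge\alpha k/(2K)$, the first two counts give, with probability tending to one,

$$
\max_{h\ne U}F_2(h,\mathbf r^g)\le\big(\sqrt{2+1/K}+\eta\big)\sqrt L\qquad\text{for all }g\in\mathcal R .
$$

If $g$ omits $j\in\mathcal S_1$, then row $j$ of $\Theta$ is $\boldsymbol\beta_j^\top$. By (9), all but $o_P(k)$ such rows of $Z_U(\mathbf r^g)$ have norm at least $(\sqrt{2+2/K}-2\eta)\sqrt L$. This exceeds the preceding bound, so (7) allows at most $\nu-1$ of them. Hence

$$
\sup_{g\in\mathcal R}|\mathcal S_1\setminus\mathcal S(g)|\le\nu-1+o_P(k)\le\alpha k/2+o_P(k).
$$

Thus $\mathcal S_1$ satisfies (8) with probability tending to one.

As in Step 5 of B.5, this persists when $K\to\infty$ slowly, at a rate that does not involve the noise law and keeps $N/n\to1$. The initial conditions then hold with probability tending to one, by (9), $s=O(k)$, and $\mathbb P(\|\boldsymbol\xi\|^2>KN)\le\mathbb E\varepsilon_0^2/K$.

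By maximality, $|\widehat{\mathcal S}|\ge k$ with probability tending to one. Theorem 4 gives $\mathbb P(f\in\mathcal R)\ge1-2/H\to1$. On both events, $|\widehat{\mathcal S}\cap\mathcal S_1|\ge(1-\alpha)k$, and $\alpha\to0$. ∎

### B.9 Proof of Proposition 3

We may assume $D\le N$, since otherwise the statement is vacuous for large $C$. Condition on $(U,\boldsymbol\xi)$. For $d\in\mathcal F-\mathcal F$, let $\sigma_d^2$ be its variance. Let $d^\circ_{h,t}$ be its value at position $t$ of window $h$, minus its population mean. Consider

$$
\sum_td^\circ_{h,t},\qquad\sum_t(d^\circ_{h,t})^2,\qquad\sum_td^\circ_{h,t}\tanh r_t^g .
$$

Each summand is bounded, has variance at most $C\sigma_d^2$, and depends on at most two time intervals of length $m$. By $m_0$-dependence, greedy coloring splits each sum into a bounded number of sums of independent terms.

Apply Bernstein's inequality and a union bound over at most $He^{3D}$ triples $(d,g,h)$. With probability tending to one, each sum is within $C(\sigma_d\sqrt{ND}+D)$ of its mean. On this event,

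$$
\|\widetilde{\mathbf d}_h\|^2+D\asymp N\sigma_d^2+D,\qquad
\Big|\langle\widetilde{\mathbf d}_h,\tanh\mathbf r^g\rangle-\sum_t\mathbb E[d^\circ_{h,t}\tanh r^g_t]\Big|\le C\sqrt{D(N\sigma_d^2+D)} .
$$

For $h\ne U$, the expectations vanish once $\Delta>m+m_0$. Hence $F(h,\mathbf r^g)\le C\sqrt D$.

For $h=U$ and $d=f-g$, the bound $|d|\le2$ gives

$$
\mathbb E[d^\circ_{U,t}\tanh r_t^g]=\operatorname{Cov}\big(d,\tanh(\xi_t+d)\big)\ge\sigma_d^2\operatorname{sech}^2(|\xi_t|+2).
$$

By ergodicity, the average of the last factor converges to a positive constant. Therefore

$$
F(U,\mathbf r^g)\ge \frac{cN\sigma_d^2}{(N\sigma_d^2+D)^{1/2}}-C\sqrt D .
$$

It follows that every $g\in\mathcal R$ has $\operatorname{Var}(f-g)\le CD/n$.

If $g$ ignores feature $j$, then $\operatorname{Var}(f-g)$ is at least the expected conditional variance in the statement. Every feature above the stated level is therefore used by all $g\in\mathcal R$. With $\alpha=0$, rule (8) selects exactly the features used by all members of $\mathcal R$. ∎
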